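# The limits of prior-free clock auctions with endogenous trading positions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When buyers and sellers are identified in advance, a prior-free clock auction can be obviously strategy-proof, envy free, and asymptotically optimal. We show that no mechanism has all of these properties when each trader may buy, sell, or hold. Traders have equal endowments and independent values from a common, weakly regular distribution of unknown location and scale. Mechanisms must be ex post individually rational and deficit free. If endowments are half of capacity, the largest share of the Bayesian optimum that an obviously strategy-proof, envy-free mechanism can guarantee in large markets is exactly 1/2, for every weighting of profit and surplus. For uniform distributions on an unknown interval, it is 5/6 of profit and 2/3 of surplus. A clock auction that opens at one trader's exit price attains these bounds. We also find the guarantee for every common endowment, characterize the prior information that restores asymptotic optimality, and show that tolerating a fixed number of envious traders does not restore it.

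*JEL classification:* C72; D44; D47; D82

*Keywords:* Asset markets; Obvious strategy-proofness; Envy-freeness; Asymptotic optimality

## 1. Introduction

A market maker who uses a double clock auction gives traders obviously dominant strategies, treats them alike, and avoids a deficit. Loertscher and Marx (2020a) show that, in large regular markets, these benefits cost nothing even if the market maker has no prior. Their auction estimates virtual types from the exit prices of those who drop out, and it converges to the Bayesian optimum. They close by proposing that the method be extended to markets in which a trader's position as a buyer, seller, or holder is endogenous.

Such markets pose a new problem. When positions are known, the buyer clock can start below all values and the seller clock above all costs. When positions are unknown, traders must first be sorted, and sorting requires a price near the middle of the unknown distribution.

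Finding that price is costly. Roughly, obvious dominance prevents a trader who claims a high value from later selling, and a trader who claims a low value from later buying. A trader whose answers locate the market has made both claims and so must hold. If she is not to envy anyone, her value must lie between the final bid and ask. A single random draw then limits the volume of the whole market, however large the market is.

In this paper, we show that this cost is unavoidable and compute it exactly. Traders have equal endowments and independent, identically distributed values, and the designer knows only loose bounds on the support. We call a mechanism *admissible* if it is obviously strategy-proof, envy free, ex post individually rational, and deficit free. It may randomize, ration, and use nonlinear prices. When endowments are half of capacity, the largest shares of the Bayesian optimum that admissible mechanisms can guarantee in large markets are as follows.

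| Class of distributions | Profit | Surplus |
|---|---|---|
| Uniform on an unknown interval | 5/6 | 2/3 |
| Regular (increasing virtual types) | 0.788… | 0.629… |
| Weakly regular (Section 2.1) | 1/2 | 1/2 |

For each objective, a single clock auction attains all three bounds. Indeed, it has the best guarantee for every weakly regular shape of the distribution when location and scale are unknown.

Three requirements combine to produce the loss. Asymptotic optimality is possible if obvious dominance is weakened to dominance. It is also possible if a slowly growing number of traders may be envious, although no fixed number suffices. Finally, admissible mechanisms can be asymptotically optimal on a class of weakly regular distributions if and only if some price lies in all of their optimal bid-ask spreads.

The paper belongs to the literature on trade among agents whose positions are not known in advance. Cramton et al. (1987) and Lu and Robert (2001) study the Bayesian problem, and Blumrosen and Dobzinski (2014) give truthful approximations. The closest work besides Loertscher and Marx (2020a) is Loertscher and Marx (2020b), who construct a detail-free, deficit-free, asymptotically efficient asset market mechanism with dominant strategies and a clock implementation. Our results imply that no such mechanism, if ex post individually rational, is both envy free and obviously strategy-proof. Our stopping rule adapts that of Loertscher and Marx (2020a), which builds on McAfee (1992).

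We also draw on the literature on obvious strategy-proofness (Li, 2017) and clock auctions (Milgrom and Segal, 2020). Bade and Gonczarowski (2017) and Arribillaga et al. (2020) show that median voting is not obviously strategy-proof, which is a relative of the obstacle here. Splitting types at a threshold and then running clocks outward is one of the formats identified by Ferraioli and Ventre (2023). Welfare bounds for obviously strategy-proof mechanisms are known for combinatorial valuations (Ron, 2024) and general feasibility constraints (Zhang, 2026). Our loss arises with one homogeneous good and persists as the market grows with the distribution held fixed. Goldberg and Hartline (2003) find a conflict between truthfulness, envy-freeness, and worst-case profit in auctions for digital goods.

Our opening price is a single-sample price, as in Dhangwatnotai et al. (2015). Babaioff et al. (2020), Kang et al. (2022), and Hajiaghayi et al. (2026) study such prices in bilateral trade, where one sample yields half of the gains from trade between identically distributed agents. In that literature, the scarcity of samples is an assumption. Here the designer may question arbitrarily many traders, and we prove that, with endowments at half of capacity, doing so cannot improve on the guarantee from one.

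Section 2 gives the setup and Section 3 the exact bounds. Section 4 considers prior information and limited envy, and Section 5 concludes. Longer proofs are in the Appendix.

## 2. Setup

There are $n$ traders. Each has capacity 1 for a good and is endowed with $e\in(0,1)$ units. Trader $i$ privately knows her constant marginal value $v_i\in[0,1]$. A deterministic mechanism is a Borel map from profiles $\mathbf v\in[0,1]^n$ to net trades $a_i(\mathbf v)\in[-e,1-e]$, with $\sum_i a_i=0$, and payments $t_i(\mathbf v)$. Trader $i$'s payoff is $u_i=v_ia_i-t_i$. We write $a_i^+$ and $a_i^-$ for the amounts that she buys and sells.

The substitution $(v,a,t)\mapsto(1-v,-a,t-a)$ exchanges $e$ and $1-e$, so we assume $e\ge 1/2$. We let $\kappa\equiv e(1-e)$.

The designer puts weight $\alpha\in[0,1]$ on profit and the rest on surplus. The objective is therefore the expectation of $\alpha\sum_i t_i+(1-\alpha)\sum_i v_ia_i$. Values are independent draws from a distribution $F$ whose density $f$ is continuous and positive on its support $[\underline v,\overline v]\subseteq[0,1]$. A prior-free mechanism may depend on $n$, $e$, and $\alpha$, but not on $F$ or its support.

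### 2.1. Bayesian optimality with endogenous positions

The weighted virtual types are

$$\Phi_\alpha(v)\equiv v-\alpha\frac{1-F(v)}{f(v)}\quad\text{and}\quad\Gamma_\alpha(v)\equiv v+\alpha\frac{F(v)}{f(v)}.$$

For $z\in[0,1]$, define a buyer price $b(z)\equiv F^{-1}(1-ez)$ and a seller price $s(z)\equiv F^{-1}((1-e)z)$. In a large market, these prices equate demand and supply at volume $\kappa z$ per capita, which is the share $z$ of the efficient volume. The resulting objective per capita is

$$R(z)\equiv\alpha\kappa z\,[b(z)-s(z)]+(1-\alpha)\kappa\int_0^z[b(y)-s(y)]\,dy .$$

Its derivative is $R'(z)=\kappa[\Phi_\alpha(b(z))-\Gamma_\alpha(s(z))]$.

We call $F$ *regular* if $\Phi_1$ and $\Gamma_1$ are strictly increasing. Given $\alpha$, we call $F$ *weakly regular* if there are $z^*\in(0,1]$ and $\lambda$ such that, with $b^*\equiv b(z^*)$ and $s^*\equiv s(z^*)$:

- $\Phi_\alpha(v)-\lambda$ has the sign of $v-b^*$ and is nondecreasing above $b^*$;
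- $\Gamma_\alpha(v)-\lambda$ has the sign of $v-s^*$ and is nondecreasing below $s^*$.

Regularity implies weak regularity because $R'(0)>0\ge R'(1)$. When $\alpha=0$, every $F$ is weakly regular. We assume weak regularity throughout. Then $R$ is maximized at $z^*$. We write $R^*\equiv R(z^*)$ and call $[s^*,b^*]$ the *optimal spread*. It contains $\lambda$.

Let $g^B\equiv(\Phi_\alpha-\lambda)^+$ and $g^S\equiv(\lambda-\Gamma_\alpha)^+$. The first is nondecreasing, the second is nonincreasing, and

$$R^*=(1-e)\,\mathbb E[g^B(v)]+e\,\mathbb E[g^S(v)].\tag{1}$$

The following bound is standard (Myerson, 1981; Lu and Robert, 2001).

**Lemma 1.** *The expected objective of a dominant-strategy incentive compatible, ex post individually rational mechanism is at most $\mathbb E\sum_i[a_i^+g^B(v_i)+a_i^-g^S(v_i)]\le nR^*$.*

**Proof.** Fix $\mathbf v_{-i}$. Then $u_i$ is convex in $v_i$, has derivative $a_i$ almost everywhere, and is nonnegative at its minimizer on the support. Integrating outward from the minimizer gives $\mathbb E[u_i]\ge\mathbb E[a_i^+(1-F)/f+a_i^-F/f]$. The objective equals $\sum_i(v_ia_i-\alpha u_i)$, so its expectation is at most $\mathbb E\sum_i[a_i^+\Phi_\alpha-a_i^-\Gamma_\alpha]$. Subtract $\lambda\sum_ia_i=0$ and use (1). ■

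The share of $R^*$ that remains when volume is capped at $\kappa z$ is

$$H_F(z)\equiv\frac{R(\min\{z,z^*\})}{R^*}=\int_0^zh_F(y)\,dy,\qquad h_F(y)\equiv\frac{\kappa\,[g^B(b(y))+g^S(s(y))]}{R^*}.$$

The function $h_F$ is a nonincreasing probability density on $[0,1]$. Hence $H_F(z)\ge z$.

### 2.2. Asymptotic optimality and admissibility

Given a mechanism for each $n$, let $\pi_n(F)$ be its expected objective divided by $nR^*$. By Lemma 1 and Proposition 1 below, the Bayesian optimum is $nR^*(1+o(1))$. The *guarantee* of the sequence of mechanisms on a class $\mathcal G$ is

$$\inf_{F\in\mathcal G}\ \liminf_{n\to\infty}\ \pi_n(F).$$

The sequence is *asymptotically optimal* on $\mathcal G$ if its guarantee is 1. We do not require convergence to be uniform in $F$.

A deterministic mechanism is *obviously strategy-proof* if, for every finite $X\subset[0,1]$, its restriction to $X^n$ is computed by a finite game tree of the following kind. At each node, one trader gives an answer determined by her value. Whenever profiles $\mathbf v$ and $\mathbf w$ part ways at a node of trader $i$,

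$$u_i(\mathbf v)\ge v_ia_i(\mathbf w)-t_i(\mathbf w).\tag{2}$$

Every mechanism that is obviously strategy-proof in the sense of Li (2017) has this property (see Bade and Gonczarowski, 2017; Mackenzie, 2020). Working with finite restrictions lets us cover continuous clocks as well. The property implies dominant-strategy incentive compatibility.

We use it as follows. Let $D$ be a finite set of profiles on which the outcome is not constant, and consider the last node that all of them reach. We say that the trader $i$ who moves there *splits* $D$. Her answer is not the same at all profiles in $D$, and (2) holds for any two of them at which her answers differ.

A deterministic mechanism is *admissible* if it is obviously strategy-proof and, at every profile, it is

- individually rational: $u_i\ge0$ for all $i$;
- deficit free: $\sum_it_i\ge0$;
- envy free: $u_i\ge v_ia_j-t_j$ for all $i$ and $j$.

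A randomized mechanism is admissible if it is a lottery over deterministic admissible mechanisms. Adding two no-envy inequalities shows that

$$v_i<v_j\ \text{ implies }\ a_i\le a_j\quad\text{whenever neither trader envies the other.}\tag{3}$$

### 2.3. Clock auctions

An *outward clock auction* starts from an opening price $p$, a set of active buyers with values at least $p$, and a set of active sellers with values at most $p$. At most one trader, whose value is $p$, is already inactive. The buyer clock $p^B$ rises from $p$ and the seller clock $p^S$ falls from $p$.

To *advance* a clock is to move it until one more trader on that side exits. Ties are broken by index, and an exit is forced if a clock reaches the end of $[0,1]$. A truthful trader exits at her value. A trader who exits keeps her endowment and pays nothing.

Let $r\equiv\lceil n^{2/3}\rceil$, and let $j^B$ and $j^S$ be the current numbers of active buyers and sellers. The auction first advances each clock $r+1$ times. It then repeats the following.

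- If excess demand $(1-e)j^B-ej^S$ is at least $1/2$, advance the buyer clock. If it is at most $-1/2$, advance the seller clock.
- Otherwise the state is *balanced*. Let $\sigma^B$ and $\sigma^S$ be the averages of the last $r$ spacings between exit prices on the two sides. Stop if $p^B-\alpha j^B\sigma^B\ge p^S+\alpha j^S\sigma^S$. If not, advance both clocks.

If either side runs out of active traders, there is no trade. Otherwise, active traders trade at their final clock prices, and the long side is rationed in equal shares. When $e=1/2$, there is never any rationing, so our results for that case also hold when each trader can only buy one indivisible lot, sell one, or hold.

Under truthful play, every inactive trader has a value in $[p^S,p^B]$. The outcome is therefore individually rational, deficit free, and envy free. The opening price limits the volume to approximately the share

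$$Z(p)\equiv\min\left\{\frac{F(p)}{1-e},\ \frac{1-F(p)}{e}\right\}$$

of the efficient volume. Asymptotically, this is the only source of loss.

**Lemma 2.** *For any random opening prices $p_n$, possibly dependent on the values, the outward clock auction under truthful play has $\pi_n(F)=\mathbb E[H_F(Z(p_n))]+o(1)$.*

**Proof.** See the Appendix.

If dominance need not be obvious, sealed bids provide a good opening price.

**Proposition 1.** *There is a prior-free, dominant-strategy incentive compatible, ex post individually rational, deficit-free, envy-free mechanism that is asymptotically optimal on all weakly regular distributions.*

**Proof.** Rank the reports from highest to lowest, breaking ties by index. Let $p$ be the report of rank $\lceil en\rceil$. Make the traders ranked above it buyers and those ranked below it sellers, and simulate the outward clock auction. Because $Z(p)\to1$ in probability, Lemma 2 gives asymptotic optimality.

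It remains to check incentives. A profitable misreport must give a positive payoff. Suppose that it makes trader $i$ a buyer at $p^B<v_i$; the case of a seller is symmetric. The simulation reads only the order statistics of ranks $j^B+1,\dots,n-j^S$, and the largest of these is $p^B$. Replacing the misreport by $v_i$ leaves these order statistics unchanged and leaves $i$ among the top $j^B$. Truthful reporting thus gives her the same outcome, a contradiction. ■

## 3. Best prior-free clock auctions

We first construct admissible auctions that discover their own opening price. We then show that no admissible mechanism has a better guarantee.

### 3.1. Panel auctions

The *panel auction of size $k$* has three stages.

1. Traders $1,\dots,k$ face a clock that rises from 0 until one of them exits, at a price $p$. She holds, and the other $k-1$ become active buyers.
2. Every remaining trader chooses to be an active buyer or an active seller. The truthful choice is to be a buyer if and only if $v_i>p$.
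3. The outward clock auction is run from $p$.

Define

$$G_k(z)\equiv(1-(1-e)z)^k-(ez)^k\quad\text{and}\quad V_k(F)\equiv\int_0^1h_F(z)G_k(z)\,dz.$$

**Proposition 2.** *The panel auction of size $k$ is admissible. For every weakly regular $F$,*

$$\lim_{n\to\infty}\pi_n(F)=V_k(F)\ \ge\ \rho_k\equiv\frac{1+e+\dots+e^{k-1}}{k+1}.$$

**Proof.** Truthful play always yields at least zero. A first departure from it yields at most zero, as we now check. Exiting early yields zero. Staying on a rising clock past one's value, or choosing to be a buyer when $v_i\le p$, can lead only to holding or to buying at a price of at least $v_i$. The seller side is symmetric. Thus truthful play is obviously dominant, and the other requirements were verified in Section 2.3.

Because $F(p)$ is the minimum of $k$ uniform random variables,

$$\Pr(Z(p)\ge z)=\Pr\big((1-e)z\le F(p)\le1-ez\big)=G_k(z).$$

By Lemma 2, the limit is $\mathbb E[H_F(Z(p))]=V_k(F)$. This is at least $\mathbb E[Z(p)]=\int_0^1G_k=\rho_k$. ■

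### 3.2. A bound for all admissible mechanisms

An arbitrary admissible mechanism need not resemble a panel auction. Nevertheless, it faces the same constraints on all but a bounded number of well-separated intervals of values.

Call a finite collection of closed intervals in $[0,1]$ *$\eta$-separated* if, for some $d>0$, each has length at most $d$ and any two are at least $2d/\eta$ apart. Fix such a collection and a deterministic admissible mechanism. In this subsection and in the proof of Theorem 1, trader $i$ *buys* if $a_i>\eta$, *sells* if $a_i<-\eta$, and *holds* otherwise. Let

$$K\equiv\lceil 2/(1-e)\rceil.$$

A *panel* for an interval $I$ is a pair $(A,B)$ of disjoint sets of traders such that, at every profile in $I^n$, no member of $A$ sells and no member of $B$ buys. Its size is $|A|+|B|$. A panel is *binding* if it has size $K$, or if it is smaller and at every profile in $I^n$ at least one of its members holds. Note that the membership of a panel does not depend on the values within $I$.

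**Lemma 3.** *Fewer than $2^{K+2}$ intervals in the collection lack a binding panel.*

**Proof.** Consider a profile with all values in one interval. Because there is no deficit, the payoffs sum to at most $\sum_jv_ja_j\le nd$. Some trader therefore has a payoff of at most $d$. She envies no one, so every payoff is at most $2d$.

Now let $\mathbf v\in I^n$ and $\mathbf w\in J^n$, with $I$ below $J$. Suppose that (2) holds for trader $i$ in both directions. Then

$$2d\ge u_i(\mathbf w)\ge u_i(\mathbf v)+(w_i-v_i)a_i(\mathbf v)\ge(w_i-v_i)a_i(\mathbf v),$$

so $a_i(\mathbf v)\le\eta$. Symmetrically, $a_i(\mathbf w)\ge-\eta$. In words,

$$i\text{ does not buy at the lower profile and does not sell at the higher one.}\tag{4}$$

Suppose that $2^{K+2}$ intervals lack a binding panel. We show by induction on $j\le K$ that some set $\mathcal I_j$ of at least $2^{K+2-j}-3$ of them have a common panel $(A,B)$ of size $j$. For $j=K$, this is a contradiction. For $j=0$, take the empty panel.

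Let $j<K$, so that $|\mathcal I_j|\ge5$. The panel is not binding for any interval in $\mathcal I_j$. Hence there are profiles $\mathbf x$ in the lowest interval and $\mathbf y$ in the highest at which all members of $A$ buy and all members of $B$ sell. Call the other intervals in $\mathcal I_j$ *interior*. Form a finite set $D$ containing $\mathbf x$ and $\mathbf y$. For each interior $I$ and each trader, add to $D$ one profile in $I^n$ at which she buys and one at which she sells, whenever such profiles exist.

The outcome is not constant on $D$. If it were, (2) would hold for every trader and every pair in $D$. By (4), nobody would ever buy or sell on an interior interval, and any single trader would form a binding panel for it.

Let $i$ be the trader who splits $D$. If $i\in A$, then she buys at $\mathbf x$. By (4), her answer at every other profile in $D$ then equals her answer at $\mathbf x$, which is impossible. The same argument with $\mathbf y$ rules out $i\in B$. Thus $i$ is not yet on the panel.

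Suppose that $i$ buys at some $\mathbf v\in I^n$ and sells at some $\mathbf w\in J^n$, where $I$ and $J$ are interior and $I$ is below $J$. We may take $\mathbf v,\mathbf w\in D$. By (4), all profiles of $D$ in intervals above $I$, including $\mathbf w$, share her answer at $\mathbf v$. Likewise, all those in intervals below $J$ share her answer at $\mathbf w$. Her answer is then constant on $D$, which is again impossible.

Consequently, there is at most one interior interval on which $i$ sometimes buys and sometimes sells. So there are at least $(|\mathcal I_j|-3)/2\ge2^{K+1-j}-3$ intervals on which she never sells, or at least that many on which she never buys. Add her to $A$ in the first case and to $B$ in the second. ■

Let $C_F\equiv(\overline v-\underline v)/R^*$.

**Theorem 1.** *Fix $n$, a deterministic admissible mechanism, and an $\eta$-separated collection of intervals. With fewer than $2^{K+2}$ exceptions, each interval $I$ in the collection has a $k\in\{1,\dots,K\}$ such that every weakly regular $F$ with support in $I$ satisfies*

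$$\pi_n(F)\le V_k(F)+C_F\,(\eta+n^{-1/2}).$$

**Sketch of proof and intuition.** The Appendix gives the full proof. By (3), if one trader does not sell, then nobody with a higher value sells. To reach the share $z$ of the efficient volume, a mechanism therefore needs every member of $A$ to have a value above $s(z)$. Similarly, it needs every member of $B$ to have a value below $b(z)$. A member who holds must have a value between these prices. For a panel of size $k$, these events occur together with probability at most $G_k(z)$. A panel of size $K$ is so restrictive that, even if none of its members holds, it does no better than the panel auction of size one. □

The number of exceptions does not depend on $n$, $\eta$, or the number of intervals. When $e=1/2$, it is less than 64.

### 3.3. Exact guarantees

A *copy* of $F$ is its image under an increasing affine map that keeps the support in $[0,1]$. Weak regularity, $H_F$, and $C_F$ are the same for all copies.

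**Theorem 2.** *Fix $\alpha\in[0,1]$ and $e\in[1/2,1)$. Among sequences of admissible, possibly randomized, mechanisms:*

*(i) the best guarantee on the copies of a weakly regular $F$ is $\max_{k\le K}V_k(F)$;*

*(ii) the best guarantee on all weakly regular distributions is*

$$\rho(e)\equiv\max_{1\le k\le K}\frac{1+e+\dots+e^{k-1}}{k+1}<1.$$

*Panel auctions attain both. If $e=1/2$, then size one attains both, whatever $F$ is, and $\rho(1/2)=1/2$.*

**Proof.** Attainment follows from Proposition 2.

For (i), take $L$ intervals that are $\eta$-separated and place a copy of $F$ on each. By Theorem 1 and $\pi_n\le1$, the average of $\pi_n$ over these copies is at most

$$\max_{k\le K}V_k(F)+C_F(\eta+n^{-1/2})+2^{K+2}/L.$$

This holds for every deterministic admissible mechanism and hence for every lottery over them. One of the $L$ copies therefore satisfies the same bound for infinitely many $n$. Now take $\eta$ small and $L$ large.

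For (ii), the Appendix constructs weakly regular distributions with $R^*$ arbitrarily close to $\kappa$. Because $b-s\le1$, we have $H_F(z)\le\kappa z/R^*$. Thus $V_k(F)\le\kappa\rho_k/R^*$, and (i) gives the result.

If $e=1/2$, then

$$G_k(z)=(1-z)\sum_{j=0}^{k-1}(1-z/2)^j(z/2)^{k-1-j}\le1-z=G_1(z),$$

because the sum is at most $((1-z/2)+z/2)^{k-1}=1$. ■

For uniform distributions, $z^*=1/(1+\alpha)$ and $h_F(z)=2(1-z/z^*)^+/z^*$. When $e=1/2$, the best guarantee on this class is therefore

$$V_1(F)=1-\frac{1}{3(1+\alpha)},$$

which is $5/6$ for profit and $2/3$ for surplus. Larger panels help when the good is abundant. For example, $\rho(0.9)=0.6878$, which is attained at $k=4$.

We can also compute the guarantee under the usual regularity assumption.

**Proposition 3.** *Let $e=1/2$. The best guarantee of admissible mechanisms on regular distributions is*

$$2+2\sqrt2-(3+2\sqrt2)\ln2\approx0.788\ \text{ if }\alpha=1,\qquad\frac{\ln2-1/2}{1-\ln2}\approx0.629\ \text{ if }\alpha=0.$$

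**Proof.** See the Appendix.

### 3.4. Discussion

*Unknown support.* The exact constants rely on distributions whose supports are narrow relative to the known bounds on values. Loertscher and Marx (2020a) also allow the known bounds to be loose. The failure of asymptotic optimality does not rely on this feature, because Theorem 4(i) below uses two regular distributions with support $[0,1]$.

*Envy-freeness.* We impose envy-freeness ex post, which is the property that separates clock auctions from random-sampling mechanisms. Equal treatment in expectation would be much weaker, because any mechanism achieves it by relabeling the traders at random.

## 4. Extensions

We now ask how far the requirements must be relaxed to restore asymptotic optimality.

*Prior information*

A designer may have some knowledge of the market, such as a recent transaction price. The next result identifies exactly what the designer must know.

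**Theorem 3.** *Let $\mathcal G$ be a class of weakly regular distributions. Some sequence of admissible mechanisms is asymptotically optimal on $\mathcal G$ if and only if the optimal spreads of the distributions in $\mathcal G$ have a common point.*

**Proof.** See the Appendix.

When $\alpha=0$, the optimal spread is a single point. An asymptotically efficient admissible mechanism thus exists only if the designer already knows the Walrasian price.

*A limited number of envious traders*

Call a mechanism *$m$-admissible* if it meets the definition of admissibility except that, at each profile, up to $m$ traders may envy others. Their identities may vary with the profile. This permits the sampling approach discussed by Baliga and Vohra (2003) and Segal (2003), in which $m$ traders are surveyed and excluded from trade.

**Theorem 4.** *There are constants $C,C'>0$, depending only on $e$, such that the following hold.*

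*(i) For each $\alpha$, there are two regular distributions with support $[0,1]$ on which no sequence of $m$-admissible mechanisms is asymptotically optimal, for any fixed $m\ge0$.*

*(ii) For each $\alpha$ and $m\ge1$, some sequence of $m$-admissible mechanisms guarantees at least $1-C/\sqrt m$ on the weakly regular distributions. It is asymptotically optimal on them if $m\to\infty$ and $m/n\to0$.*

*(iii) For $\alpha=0$ and $m\ge1$, no such sequence guarantees more than $1-C'/\sqrt m$ on that class.*

**Proof.** See the Appendix.

## 5. Conclusions

With equal endowments and endogenous trading positions, an admissible mechanism pays a cost for locating the market that does not vanish as the market grows. We determine this cost for every weakly regular shape of the distribution and show that panel auctions minimize it.

Two questions remain open. The first is the right notion of envy-freeness, and its cost, when endowments differ across traders. The second is the rate at which the loss falls with the number of envious traders when the designer puts positive weight on profit.

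## Appendix. Proofs

Let $\delta_n$ be the largest absolute difference between $F$ and the empirical distribution function of the values. The Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990) states that $\Pr(\delta_n>x)\le2\exp(-2nx^2)$. Hence $\mathbb E[\delta_n^2]\le1/n$ and $\mathbb E[\delta_n]\le n^{-1/2}$.

**Proof of Lemma 2.** Values are almost surely distinct. All $o_p(1)$ terms below are uniform over the states of the auction.

After a buyer exits, the active buyers have the $j^B$ highest values and $p^B$ is the next highest. Thus $|1-F(p^B)-j^B/n|\le\delta_n$. The last $r$ spacings span an interval that ends at $p^B$ and has probability within $2\delta_n$ of $r/n$. We have $\delta_n=o_p(r/n)$ and $r/n\to0$, and $f$ is uniformly continuous and bounded away from zero. It follows that $n\sigma^Bf(p^B)=1+o_p(1)$, and so

$$p^B-\alpha j^B\sigma^B=\Phi_\alpha(p^B)+o_p(1).$$

Likewise, $p^S+\alpha j^S\sigma^S=\Gamma_\alpha(p^S)+o_p(1)$. This step is a special case of Loertscher and Marx (2020a, Theorem 1).

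At a balanced state, let $z\equiv j^B/(en)$. Then $p^B=b(z)+o_p(1)$ and $p^S=s(z)+o_p(1)$. The difference between the two sides of the stopping rule is therefore $R'(z)/\kappa+o_p(1)$. Stopping at this state yields an objective per capita of $R(z)+o_p(1)$.

An exit changes excess demand by less than 1. After the initial $2(r+1)$ exits, only the long side is therefore reduced until balance is reached. Hence the first balanced state has $z=Z(p_n)+o_p(1)$. Between consecutive balanced states, $z$ falls by $O(1/n)$.

The function $R'$ is continuous, positive on $[0,z^*)$, and negative on $(z^*,1]$. For each $\varepsilon>0$, with probability tending to one, the stopping rule thus fails at every balanced state with $z\ge z^*+\varepsilon$ and holds at every one with $z\le z^*-\varepsilon$. So the auction ends at $z=\min\{Z(p_n),z^*\}+o_p(1)$, where we set $z=0$ if a side runs out. The objective per capita is bounded, so we may take expectations. ■

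**Proof of Theorem 1.** By Lemma 3, it suffices to treat an interval $I$ with a binding panel $(A,B)$. Let $\ell\ge1$ be its size, and let $F$ have support in $I$. The quantiles $U_i\equiv F(v_i)$ are independent and uniform.

*Part 1: The panel caps the volume.* For $z\in[0,1]$, let $E(z)$ be the event that

- $U_i\ge(1-e)z$ for all $i\in A$;
- $U_i\le1-ez$ for all $i\in B$; and
- if $\ell<K$, then $(1-e)z\le U_i\le1-ez$ for some $i\in A\cup B$.

These events shrink as $z$ increases, and $E(0)$ always holds. Let $Z\equiv\sup\{z:E(z)\text{ holds}\}$, and let $q\equiv\frac1n\sum_ia_i^+=\frac1n\sum_ia_i^-$.

Suppose that $E(z)$ fails. Then some trader with $U_i<(1-e)z$ does not sell, or some trader with $U_i>1-ez$ does not buy. (If the third condition fails, take a member who holds.) In the first case, (3) implies that $a_j^-\le\eta$ whenever $U_j\ge(1-e)z$, and so $q\le e((1-e)z+\delta_n)+\eta$. The second case is symmetric. Letting $z$ decrease to $Z$ gives

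$$q\le\kappa Z+\delta_n+\eta.\tag{5}$$

Inequality (5) also holds when $Z=1$. Indeed, if a share $y$ of the traders have $a_i>0$, then $q\le\min\{(1-e)y,e(1-y)\}\le\kappa$.

*Part 2: The volume caps the objective.* The function $g^B$ is nondecreasing and at most $\overline v-\lambda$. Using (5),

$$\begin{aligned}\frac1n\sum_ia_i^+g^B(v_i)&=\int_0^{\overline v-\lambda}\frac1n\sum_ia_i^+\mathbf 1\{g^B(v_i)>\tau\}\,d\tau\\&\le\int_0^{\overline v-\lambda}\Big[\min\{\kappa Z,\ (1-e)\Pr(g^B(v)>\tau)\}+\delta_n+\eta\Big]d\tau\\&=\kappa\int_0^Zg^B(b(z))\,dz+(\overline v-\lambda)(\delta_n+\eta).\end{aligned}$$

The last step holds because $\{z:g^B(b(z))>\tau\}$ is an initial segment of $[0,1]$ of length $\Pr(g^B(v)>\tau)/e$. The seller side is the same, with $\lambda-\underline v$ in place of $\overline v-\lambda$. By Lemma 1,

$$\pi_n(F)\le\mathbb E[H_F(Z)]+C_F(\eta+n^{-1/2}).$$

Moreover, $\mathbb E[H_F(Z)]\le\int_0^1h_F(z)\Pr(E(z))\,dz$.

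*Part 3: The probability of $E(z)$.* Put $x=(1-e)z$, $y=ez$, and $w=1-z$. These numbers sum to one, and $x\le y$. If $\ell<K$, then

$$\Pr(E(z))=(y+w)^{|A|}(x+w)^{|B|}-y^{|A|}x^{|B|}.$$

This polynomial in $(x,y,w)$ has nonnegative coefficients. Replacing $x$ by $y$ therefore gives the upper bound $(y+w)^\ell-y^\ell=G_\ell(z)$, and the theorem holds with $k=\ell$.

If $\ell=K$, then $\Pr(E(z))\le(1-(1-e)z)^K\le\exp(-2z)$. For every $\tau\in[0,1]$,

$$\int_0^\tau\exp(-2z)\,dz=\frac{1-\exp(-2\tau)}2\le\frac{1-(1-\tau)^2}2=\int_0^\tau G_1(z)\,dz.$$

Because $h_F$ is nonnegative and nonincreasing, it is a nonnegative mixture of indicators of intervals $[0,\tau]$. The theorem therefore holds with $k=1$. ■

**The distributions used in Theorem 2(ii).** For $\theta>2$ and $v\in[0,1/4]$, let

$$f(v)=(1-e)\theta\exp(-\theta v)\quad\text{and}\quad f(1-v)=e\,\theta\exp(-\theta v).$$

On $[1/4,3/4]$, complete $f$ to a positive continuous density that is at most $\theta\exp(-\theta/4)$. For $z\le1-\exp(-\theta/4)$, we have $s(z)=1-b(z)=-\ln(1-z)/\theta$. Thus, as $\theta\to\infty$, $R(z)\to\kappa z$ for each $z<1$, and $\max_zR(z)\to\kappa$.

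Weak regularity is automatic if $\alpha=0$. Let $\alpha>0$ and let $\theta$ be large. On $[1/4,3/4]$, $f$ is near zero and $F$ is near $1-e$, so $\Phi_\alpha<0$ and $\Gamma_\alpha>1$ there. On $[0,1/4]$, $\Gamma_\alpha$ increases strictly from 0 and so crosses $1/2$ at a unique point $s^*$. For $v\in[0,1/4]$, we also have $\Phi_\alpha(1-v)=1-\Gamma_\alpha(v)$, $\Phi_\alpha(v)\le1/4$, and $\Gamma_\alpha(1-v)\ge3/4$. Hence $F$ is weakly regular with $\lambda=1/2$ and $b^*=1-s^*$. ■

**Proof of Proposition 3.** Copies of regular distributions are regular. By Theorem 2, the best guarantee is therefore the infimum of $V_1(F)=\int_0^1H_F$ over regular $F$.

Let $S(z)\equiv b(z)-s(z)$ and $S_0(z)\equiv(1-z)/(2-z)$, and let $\mu$ be the median. The average of $\Gamma_1$ over the quantiles $[1/2,1-z/2]$ is $\mu+(b(z)-\mu)/S_0(z)$, and it decreases in $z$. The average of $\Phi_1$ over the quantiles $[z/2,1/2]$ is $\mu-(\mu-s(z))/S_0(z)$, and it increases in $z$. Their difference $S/S_0$ is therefore decreasing.

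Let $R_0(z)\equiv zS_0(z)$ if $\alpha=1$ and $R_0(z)\equiv\int_0^zS_0$ if $\alpha=0$. In either case, $R/R_0$ is nonincreasing. For $0<y\le z<z^*$,

$$H_F(z)\ge\frac{R(y)}{R(z^*)}\ge\frac{R_0(y)}{R_0(z^*)}\ge\frac{R_0(y)}{\max R_0}.$$

For $z\ge z^*$, $H_F(z)=1$. Thus $H_F(z)\ge H_0(z)\equiv\max_{y\le z}R_0(y)/\max R_0$ for all $z$.

For tightness, take a quantile function $Q$ with $Q'(u)$ proportional to $\max\{u,1-u\}^{-\gamma}$, where $0<\gamma<2$. The derivatives of $\Gamma_1\circ Q$ and $\Phi_1\circ Q$ are $(u^2Q')'/u$ and $-((1-u)^2Q')'/(1-u)$. Both are positive almost everywhere, so the distribution is regular. As $\gamma\to2$, $S$ converges uniformly to a positive multiple of $S_0$. The infimum is therefore $\int_0^1H_0$.

If $\alpha=1$, then $R_0(z)=z+1-2/(2-z)$, which has its maximum $3-2\sqrt2$ at $z=2-\sqrt2$. Its integral up to that point is $5-3\sqrt2-\ln2$. Hence

$$\int_0^1H_0=\frac{5-3\sqrt2-\ln2}{3-2\sqrt2}+\sqrt2-1=2+2\sqrt2-(3+2\sqrt2)\ln2.$$

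If $\alpha=0$, then $R_0(z)=z+\ln(1-z/2)$. This function increases to $1-\ln2$ and has integral $\ln2-1/2$. ■

The proofs of Theorems 3 and 4 use two further lemmas. Fix a deterministic $m$-admissible mechanism, a price $c\in(0,1)$, and an integer $N\ge1$ with $n>N+m$. Let $\zeta\equiv N/(n-N-m)$.

**Lemma A.1.** *Fix the values of a set $T$ of fewer than $N$ traders. There is a trader $i\notin T$ for whom one of the following holds across all profiles that extend these values:*

*(S) $ca_i-t_i\le\zeta$ whenever $a_i\le0$;*

*(B) $ca_i-t_i\le\zeta$ whenever $a_i\ge0$.*

**Proof.** Let $\mathbf d^x$ be the profile at which all traders outside $T$ have value $x$. The payoffs at $\mathbf d^x$ are nonnegative and sum to at most $\sum_{j\in T}(v_j-x)a_j\le N$. At least $n-N-m$ traders outside $T$ envy no one, so one of these has a payoff of at most $\zeta$. All traders outside $T$ share her value. Thus $u_i(\mathbf d^x)\le\zeta$ for all $i\notin T$.

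Suppose that the lemma fails. For each $i\notin T$, choose a profile $\mathbf x^i$ that violates (S) and a profile $\mathbf y^i$ that violates (B). Then (2) fails for trader $i$ and the pair $(\mathbf d^x,\mathbf x^i)$ whenever $x\le c$. It also fails for the pair $(\mathbf d^x,\mathbf y^i)$ whenever $x\ge c$.

Let $X$ consist of $c$ and all values that occur in the chosen profiles. Let $D$ be the set of profiles in $X^n$ that extend the fixed values. Because (2) fails for some pair in $D$, the outcome is not constant on $D$. Some trader $i$ therefore splits $D$, and she cannot belong to $T$.

Her answer at every value $x\le c$ in $X$ must equal her answer at $\mathbf x^i$. Her answer at every value $x\ge c$ in $X$ must equal her answer at $\mathbf y^i$. Because $c\in X$, her answer is constant on $D$, a contradiction. ■

Apply Lemma A.1 with $T=\emptyset$, and label the selected trader S or B accordingly. Reveal her value, add her to $T$, and repeat until $N$ values have been revealed. At each step, select the lowest eligible index and prefer the label S. The sets that determine these choices are coanalytic and hence universally measurable.

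Each trader and her label are chosen before her value is revealed, so the $N$ revealed values are independent draws from the true distribution. The procedure itself does not depend on that distribution. Given $c_1\le c\le c_2$, define two events in terms of the revealed values:

- $E_1$: more than $m$ traders labeled B have values of at least $c_1$;
- $E_2$: more than $m$ traders labeled S have values of at most $c_2$.

**Lemma A.2.** *Let $F_1$ and $F_2$ be weakly regular, and let subscripts indicate the distribution. Define*

$$\Lambda_1\equiv(1-e)\int(c_1-v)^+g_1^B(v)\,dF_1(v),\qquad\Lambda_2\equiv e\int(v-c_2)^+g_2^S(v)\,dF_2(v).$$

*For fixed $m$ and $N$, uniformly over deterministic $m$-admissible mechanisms,*

$$2-\pi_n(F_1)-\pi_n(F_2)\ge\Lambda_1\Pr\nolimits_1(E_1)+\Lambda_2\Pr\nolimits_2(E_2)-o(1).$$

**Proof.** On $E_2$, some trader $i$ labeled S has $v_i\le c_2$ and envies no one. Let $j$ be a trader who envies no one and has $v_j>c_2$. If $a_j<0$, then $a_i<0$ by (3). Individual rationality for $j$, the absence of envy for $i$, and (S) then give

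$$(v_j-v_i)a_j^-\le v_ia_j-t_j\le u_i\le\zeta+e(c_2-v_i).$$

Because $v_j-c_2\le v_j-v_i\le1$, it follows that

$$e-a_j^-\ge\Big[e(v_j-c_2)-\frac{\zeta}{v_j-c_2}\Big]^+.$$

This inequality is trivial if $a_j\ge0$. Let $\psi_n(v_j)\in[0,1]$ be its right side multiplied by $g_2^S(v_j)$, with $\psi_n(v)=0$ for $v\le c_2$. By Lemma 1 and (1),

$$R_2^*\,(1-\pi_n(F_2))\ge\frac1n\mathbb E_2\sum_j(e-a_j^-)g_2^S(v_j)\ge\mathbb E_2\Big[\mathbf 1_{E_2}\frac1n\sum_j\psi_n(v_j)\Big]-\frac mn.$$

The average of the $\psi_n(v_j)$ has variance at most $1/n$, and its mean tends to $\Lambda_2$ because $\zeta\to0$. Since $R_2^*\le1$, we obtain $1-\pi_n(F_2)\ge\Lambda_2\Pr_2(E_2)-o(1)$. The argument for $F_1$ is symmetric. ■

Each application below bounds the right side in Lemma A.2 by a quantity that does not depend on the mechanism. The conclusions therefore extend to lotteries.

**Proof of Theorem 3.** Suppose that $p$ lies in every optimal spread. Let all traders choose sides at $p$, and run the outward clock auction. This mechanism is admissible by the argument for Proposition 2. Because $Z(p)\ge z^*$ for every $F\in\mathcal G$, Lemma 2 gives $\pi_n(F)\to1$.

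Conversely, compact intervals with no common point include two that are disjoint. So there are $F_1,F_2\in\mathcal G$ and $c$ with $b_1^*<c<s_2^*$. Choose $c_1\in(b_1^*,c]$ with $F_1(c_1)<1$ and $c_2\in[c,s_2^*)$ with $F_2(c_2)>0$. Then $\Lambda_1,\Lambda_2>0$. Apply Lemma A.2 with $m=0$ and $N=1$. Whichever label the selected trader has,

$$2-\pi_n(F_1)-\pi_n(F_2)\ge\min\{\Lambda_1(1-F_1(c_1)),\ \Lambda_2F_2(c_2)\}-o(1),$$

and the minimum is positive. ■

**Proof of Theorem 4.** In parts (i) and (iii), take $c_1=c=c_2=1/2$. Call a revealed trader a *hit* if she is labeled S and has a value of at most $1/2$, or is labeled B and has a value of at least $1/2$. If there are at least $2m+1$ hits, then $E_1\cup E_2$ occurs.

*Part (i).* Let $f_1$ and $f_2$ be proportional to $\exp(-\theta v)$ and $\exp(\theta v)$ on $[0,1]$. These densities are log-concave, so both distributions are regular.

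Under $F_1$, we have $s_1^*\le F_1^{-1}(1-e)=O(1/\theta)$ and $F_1/f_1=(\exp(\theta v)-1)/\theta$. Hence $\lambda_1=O(1/\theta)$. Because $(1-F_1)/f_1\le1/\theta$, we also have $b_1^*=O(1/\theta)$. Symmetrically, $1-s_2^*=O(1/\theta)$. Fix $\theta$ such that $b_1^*<1/2<s_2^*$. Then $\Lambda_1,\Lambda_2>0$.

Take $N=2m+1$. The set of revealed values for which all $N$ traders are hits has Lebesgue measure $2^{-N}$. If $\underline f>0$ is a lower bound on both densities, then $\Pr_1(E_1)+\Pr_2(E_2)\ge(\underline f/2)^N$. Lemma A.2 gives the result.

*Part (ii).* Traders $1,\dots,m$ report their values and do not trade. Let $p$ be the $\lceil(1-e)m\rceil$-th lowest report. The other traders choose sides at $p$ and take part in the outward clock auction. Only the first $m$ traders can be envious, so the mechanism is $m$-admissible.

Because $F(p)$ is a uniform order statistic, $\mathbb E|F(p)-(1-e)|=O(m^{-1/2})$. Moreover,

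$$H_F(Z(p))\ge Z(p)\ge1-\frac{|F(p)-(1-e)|}{1-e}.$$

Both claims follow by applying Lemma 2 to the remaining $n-m$ traders.

*Part (iii).* Let $N=\lceil2(2m+1)/(1-e)\rceil$ and $\delta=(1-e)/(4\sqrt N)$. Let $\chi$ be a continuous density on $[0,1]$ that vanishes on $[1/4,1]$. For $j\in\{1,2\}$, define

$$f_j(v)=\delta+x_j\chi(v)+(1-\delta-x_j)\chi(1-v),\qquad x_1=1-e-\frac\delta4,\quad x_2=1-e-\frac{3\delta}4.$$

The Walrasian prices are $\lambda_1=1/4$ and $\lambda_2=3/4$. With $\alpha=0$, direct integration gives $\Lambda_1=(1-e)\delta/384$ and $\Lambda_2=e\delta/384$.

The four weights on $\chi$ are at least $(1-e)/2$. Under $F_1$, each revealed trader is therefore a hit with conditional probability at least $(1-e)/2$. The number of hits thus stochastically dominates a binomial random variable with mean at least $2m+1$. A binomial median is at least the integer part of the mean, so $\Pr_1(E_1\cup E_2)\ge1/2$.

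The Kullback-Leibler divergence of $F_1$ from $F_2$ is at most $\int(f_1-f_2)^2/f_2\le\delta^2/(1-e)$. By Pinsker's inequality, the two laws of the $N$ revealed values differ in total variation by at most $\sqrt{N\delta^2/(2(1-e))}\le1/4$. Hence $\Pr_1(E_1)+\Pr_2(E_2)\ge1/4$.

By Lemma A.2, the guarantee is at most $1-(1-e)\delta/3072$. Because $\delta$ is of order $m^{-1/2}$, this completes the proof. ■
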